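\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{bm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\newcommand{\C}{\mathbb C}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}

\title{\bfseries Four Unentangled Bases Distinguish All Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}

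\begin{document}

\maketitle

\begin{abstract}
In every dimension $M\ge3$, exactly four orthonormal bases are needed to distinguish all pure quantum states. The last open case, $M=4$, was recently settled by Huang and Kim. On a composite system, however, the known general constructions use entangled measurements, and four tensor product bases already fail for two qubits. We prove that entanglement is never necessary. For any number of subsystems of any finite dimensions, all pure states are distinguished by four fixed bases of product vectors, each of which is measured one subsystem at a time with classical feed-forward. More generally, $4r$ such bases distinguish all states of rank at most $r$. When the total dimension is at least $8r^2$, this number is optimal even among entangled bases. Almost every choice of the local measurements works, and for qubits we give an explicit one. The proof is an induction over the subsystems that controls the dimensions of sections of determinantal varieties of all ranks at once.

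\vspace{1em}
\noindent\textbf{Keywords:} phase retrieval; quantum tomography; local measurements; low-rank matrices; determinantal varieties.
\end{abstract}

\section{Introduction}

\subsection{The local tomography problem}
A state on $\C^M$ is a positive semidefinite matrix $\bm\rho$ of trace one. It is pure if it has rank one. Measuring an orthonormal basis gives the probabilities $\bm u^*\bm\rho\bm u$, where $\bm u$ runs through the basis. A collection of bases \emph{distinguishes all states of rank at most $r$} if no two different such states give the same probabilities in every basis. For $r=1$, this says that the basis vectors together do phase retrieval in $\C^M$.

Suppose now that the system consists of $n$ sites:
\[
  \C^M=\C^{d_1}\otimes\cdots\otimes\C^{d_n},\qquad d_k\ge2 .
\]
We consider measurements that act on one site at a time.

\begin{definition}\label{def:seq}
For each $k=1,\ldots,n$ and each string $a_1\ldots a_{k-1}$ with $1\le a_l\le d_l$, choose a $d_k\times d_k$ unitary matrix $\bm U_{a_1\ldots a_{k-1}}$. The $M$ product vectors
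\[
  \bm u_{a_1\ldots a_n}
  =\bm U_{\emptyset}\bm e_{a_1}\otimes\bm U_{a_1}\bm e_{a_2}\otimes\cdots\otimes
   \bm U_{a_1\ldots a_{n-1}}\bm e_{a_n}
\]
form an orthonormal basis of $\C^M$, which we call a \emph{sequential basis}.
\end{definition}

To measure a sequential basis, one measures the first site, uses the outcome to select a basis for the second site, and so on. This takes only single-site projective measurements and one-way classical communication. No ancilla or entangling gate is involved. The feed-forward takes place within a single copy of the state: the basis is fixed in advance and does not depend on the state or on data from other copies. We study the following question.

\medskip
\textbf{Problem 1:} \textit{How many sequential bases are needed to distinguish all pure states, or all states of rank at most $r$? Can entangled bases do with fewer?}

\subsection{Motivation and related work}
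Three lines of work lead to this problem.

The first concerns unrestricted bases. Four generic bases distinguish all pure states \cite{MV13}, and Jaming \cite{Jaming14} gave an explicit construction. Carmeli, Heinosaari, Schultz, and Toigo \cite{CHST15}, building on \cite{HMW13}, showed that three bases fail for $M=3$ and $M\ge5$. Huang and Kim \cite{HK26} proved that no ten vectors do phase retrieval in $\C^4$, and deduced that three bases also fail for $M=4$. For higher rank, Kech and Wolf \cite{KW17} proved that $K$ generic bases suffice when $r\le M/2$ and $K(M-1)>4r(M-r)-2$. Topological lower bounds come close to this count \cite{KVW15}. The upper bounds take no account of a tensor product structure, and a generic basis of $n$ qubits requires exponentially many two-qubit gates.

The second concerns local measurements that work for \emph{all} states of a given rank. Four tensor product bases cannot distinguish all pure states of two qubits \cite[Section~7]{CHST15}. Ma et al.\ \cite{Ma16} use $7$ and $19$ Pauli bases for two and three qubits, respectively. Kech and Wolf \cite[Section~VII]{KW17} use expectation values of local observables, whose number must grow at least linearly in $M$. The nearly copy-optimal Pauli scheme of Grewal et al.\ \cite{GGHSS26} comes with a bound on the number of bases that is also exponential in $n$. The recent scheme of Cho and Kim \cite{CK26} needs few bases, but uses shallow entangling Clifford circuits.

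The third concerns local measurements that work for \emph{almost all} pure states. For $n$ qubits, $O(n)$ tensor product bases are enough \cite{PZD22,VD23}. The closest result to ours is due to Gonzalez Avella et al.\ \cite{GA25}. Developing the five-basis method of \cite{Goy15}, they give five unentangled bases, implemented with classical communication, for any number of qubits. Schemes of this kind find relative phases by comparing nonzero amplitudes, and they leave an exceptional set of states undetermined. To our knowledge, no number of local projective settings independent of $n$ was known to suffice for all pure states.

Feed-forward has also proved useful for a different task. Gupta, He, and O'Donnell \cite{GHO25} use adaptive single-qubit measurements to certify any known pure state from few copies. Their measurements depend on the target state.

\subsection{Our contributions}
We show that sequential bases attain the optimal number of settings. Below, ``almost every'' refers to the product of the Haar measures on all the unitary matrices in Definition~\ref{def:seq}, chosen independently for each basis. Our main result is the following.

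\begin{theorem}\label{thm:main}
Let $n\ge1$, let $d_1,\ldots,d_n\ge2$, and put $M=d_1\cdots d_n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $r\ge1$, almost every choice of $4r$ sequential bases distinguishes all states of rank at most $r$.
\item For every $K\ge1$, almost every choice of $K$ sequential bases has the following property. If $\bm Q\in\C^{M\times M}$ has rank $s\ge1$, then $\bm u^*\bm Q\bm u=0$ for at most $2sM-2$ of the $KM$ basis vectors $\bm u$.
\end{enumerate}
\end{theorem}

Part (a) follows from part (b) with $K=4r$, because the difference of two states of rank at most $r$ has rank at most $2r$. Part (b) also covers incomplete data: any $4rM-1$ of the $KM$ probabilities suffice. Combined with known lower bounds, the theorem gives exact answers to Problem~1.

\begin{corollary}\label{cor:pure}
In every system of total dimension $M\ge3$, the minimum number of sequential bases that distinguish all pure states is four. This equals the minimum over arbitrary orthonormal bases.
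\end{corollary}

\begin{proof}
Four sequential bases suffice by Theorem~\ref{thm:main}. Three arbitrary bases fail, by \cite{CHST15} for $M\ne4$ and by \cite{HK26} for $M=4$.
\end{proof}

\begin{corollary}\label{cor:rank}
If $M\ge8r^2$, the minimum number of sequential bases that distinguish all states of rank at most $r$ is $4r$. This equals the minimum over arbitrary orthonormal bases.
\end{corollary}

\begin{proof}
Only the lower bound remains, and we follow the method of \cite{HMW13,KVW15}. Let $\alpha(k)$ be the number of ones in the binary expansion of $k$. We use the following known theorem \cite{Wal01}; see also \cite[Section~IV.A]{KVW15}. The Grassmannian of $r$-planes in $\C^M$ has no smooth embedding in Euclidean space of dimension
\[
  4r(M-r)-2\beta,\qquad \beta=\sum_{i=1}^{r}\bigl(\alpha(M-i)-\alpha(i-1)\bigr).
\]

Suppose that $K$ orthonormal bases distinguish all states of rank at most $r$. Identify the Grassmannian with the set of states $\bm\Pi/r$, where $\bm\Pi$ is an orthogonal projection of rank $r$. The outcome probabilities map it injectively into an affine space of dimension $K(M-1)$. A nonzero tangent vector has the block form
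$\left(\begin{smallmatrix}\bm 0&\bm C\\ \bm C^*&\bm 0\end{smallmatrix}\right)$
with $\bm C\in\C^{r\times(M-r)}$. It is traceless, with at most $r$ positive and at most $r$ negative eigenvalues. It is therefore a multiple of a difference of two distinct states of rank at most $r$, and the measurements do not annihilate it. The map is thus an injective immersion of a compact manifold, hence an embedding.

Since $\alpha(k)\le\log_2(k+1)$, we obtain $K(M-1)>4r(M-r)-2r\log_2M$. If $K\le4r-1$, this gives
\[
  M-2r\log_2M<(2r-1)^2 .
\]
The left side increases with $M$ for $M\ge8r^2$. At $M=8r^2$, the inequality $\log_2r\le r-1$ shows that it is at least $4r^2-2r>(2r-1)^2$. Hence $K\ge4r$.
\end{proof}

For qubits, the bases can be written down. Call $w=(b,a_1,\ldots,a_k)$ a \emph{history} if $b\in\{1,\ldots,K\}$ labels a basis and $a_1,\ldots,a_k$ are outcomes at the first $k$ sites. Thus $K$ sequential bases are specified by one unitary matrix $\bm U_w$ for each history with $0\le k<n$.

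\begin{corollary}\label{cor:explicit}
Let $d_1=\cdots=d_n=2$. Number the histories by distinct positive integers $h(w)$, and put
\[
  \theta_w=2^{1/(2h(w))},\qquad \varphi_w=2^{1/(2h(w)+1)},\qquad
  \bm U_w=\begin{pmatrix}\cos\theta_w&-\sin\theta_w\\
  e^{\mathrm i\varphi_w}\sin\theta_w&e^{\mathrm i\varphi_w}\cos\theta_w\end{pmatrix}.
\]
The resulting $K$ sequential bases have the property in Theorem~\ref{thm:main}\textup{(b)}. For $K=4r$, they distinguish all states of rank at most $r$.
\end{corollary}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and lists the facts from algebraic geometry that we use. Section~\ref{sec:proof} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:explicit}. Section~\ref{sec:discussion} explains why the feed-forward cannot be removed and states some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
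Vectors and matrices are set in bold. We write $[k]=\{1,\ldots,k\}$ and $t_+=\max(t,0)$. The standard basis vectors are $\bm e_a$, the matrix units are $\bm E_{ab}$, and $\GL_d=\GL_d(\C)$. From now on, matrices are arbitrary complex matrices unless stated otherwise.

Let $(\ell_w)_{w\in\Omega}$ be a finite family of linear functionals on $\C^{m\times m}$. For $J\subseteq\Omega$, put $\ell_J(\bm P)=(\ell_w(\bm P))_{w\in J}$. We write a matrix on $\C^m\otimes\C^d$ in blocks as $\bm Q=\sum_{a,b\in[d]}\bm P_{ab}\otimes\bm E_{ab}$, and define its \emph{conditional matrices} by
\begin{equation}\label{eq:conditional}
  \bm Q_w=\bigl(\ell_w(\bm P_{ab})\bigr)_{a,b\in[d]}\in\C^{d\times d},\qquad w\in\Omega .
\end{equation}
If $\ell_w(\bm P)=\bm u^*\bm P\bm u$, then for every $\bm v\in\C^d$,
\begin{equation}\label{eq:product}
  \bm v^*\bm Q_w\bm v=(\bm u\otimes\bm v)^*\bm Q(\bm u\otimes\bm v).
\end{equation}

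\subsection{Basic algebraic geometry: dimensions and fibers}
In the rest of the paper, dimension means complex dimension, with $\dim\emptyset=-\infty$. The words open, closed, and dense refer to the Zariski topology. A set is constructible if it is a finite union of locally closed sets. A dense constructible subset of an irreducible variety contains a nonempty open set. We use the following standard facts; see \cite{Harris} for background.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If a morphism $\pi$ has fibers of dimension at most $t$ on a constructible set $\cZ$, then $\dim\cZ\le\dim\pi(\cZ)+t$. Equality holds if all nonempty fibers have dimension $t$.
\item\label{F2} Let $\cG$ be an irreducible variety, let $\cI\subseteq\C^k\times\cG$ be constructible, and let $t\in\mathbb Z$. The points of $\cG$ over which the fiber of $\cI$ has dimension at most $t$ form a constructible set. This set is dense if $\dim\cI\le\dim\cG+t$.
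\item\label{F3} If $\mathcal C\subseteq\C^k$ is a closed cone and $L$ is a linear subspace of codimension $c$, then $\dim(\mathcal C\cap L)\ge\dim\mathcal C-c$.
\item\label{F4} For $0\le j\le p$, the matrices of rank at most $j$ form a closed cone of codimension $(p-j)^2$ in $\C^{p\times p}$. By \ref{F3}, a linear subspace meeting this cone only in zero has dimension at most $(p-j)^2$.
\end{enumerate}

Finally, the unitary group is Zariski dense in $\GL_d$. A nonzero polynomial in the entries of finitely many square matrices therefore restricts to a nonzero real-analytic function on the corresponding product of unitary groups. This product is connected, so the zeros of the function have Haar measure zero.

\section{Proof of the main result}\label{sec:proof}

\subsection{Overview of the proof}
Generic injectivity is usually proved by counting the dimension of the set of pairs consisting of a measurement and a low-rank matrix that it annihilates \cite{BCE06,MV13,KW17}. We use this idea, and we pass to complex matrices as in \cite{CEHV15}. A single count does not work here. If the first site is a qubit, the Hermitian matrices $\bm\sigma\otimes\bm x\bm x^*$ with $\Tr\bm\sigma=0$ have rank at most two and depend on about $M$ real parameters. Yet one equation on the first site makes an entire sequential basis annihilate such a matrix.

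We therefore add one site at a time. A history $w$ with $\bm Q_w\ne\bm0$ imposes the expected number of conditions on the next local basis (Lemma~\ref{lem:diagonal}). A history with $\bm Q_w=\bm0$ imposes none. The central estimate, Proposition~\ref{prop:key}, shows that the set of possible $\bm Q$ then shrinks by enough to make up for the missing conditions. To prove it, we apply the induction hypothesis to the diagonal blocks of $\bm Q$ and count the ways of assembling them into a matrix of low rank.

A loss of even one dimension would be multiplied at each later site. The quadratic term in the following definition is chosen so that no loss occurs.

\begin{definition}\label{def:regular}
For integers $m,s\ge1$ and $t\ge0$, put
\[
  \Delta_m(s,t)=2sm-t-\Bigl(s-\Bigl\lfloor\frac{t}{2m}\Bigr\rfloor\Bigr)_+^2 .
\]
A finite family $(\ell_w)_{w\in\Omega}$ of linear functionals on $\C^{m\times m}$ is \emph{regular} if
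\[
  \dim\{\bm P\in\C^{m\times m}:\rank\bm P=s,\ \ell_J(\bm P)=\bm0\}\le\Delta_m(s,|J|)
\]
for all $J\subseteq\Omega$ and all $1\le s\le m$.
\end{definition}

The set in this definition is invariant under nonzero scalars and does not contain zero. Consequently, it is empty whenever its dimension is at most zero.

\subsection{Auxiliary lemmas}
We first record three consequences of regularity.

\begin{lemma}\label{lem:regular}
Let $(\ell_w)_{w\in\Omega}$ be regular on $\C^{m\times m}$. Let $J\subseteq\Omega$, put $j=\lfloor|J|/(2m)\rfloor$, and let $1\le p\le m$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The kernel of $\ell_J$ contains no nonzero matrix of rank at most $j$.
\item For every $\bm y\in\C^J$, the set $\{\bm P:\rank\bm P\le p,\ \ell_J(\bm P)=\bm y\}$ has dimension at most $\Delta_m(p,|J|)$ if $p>j$, and at most zero if $p\le j$.
\item Let $p>j$, and let $\bm X\in\C^{m\times s}$ and $\bm Y\in\C^{s\times m}$ both have rank at least $p$. Then the linear map $\bm G\mapsto\ell_J(\bm X\bm G\bm Y)$ on $\C^{s\times s}$ has rank at least $p^2-(p-j)^2$.
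\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $1\le s\le j$ we have $\Delta_m(s,|J|)=2sm-|J|\le0$.

(ii) First let $\bm y=\bm0$. If $p\le j$, the set is $\{\bm0\}$ by (i). If $p>j$, it consists of zero and of matrices of ranks $j+1,\ldots,p$. We have $\Delta_m(j+1,|J|)=2(j+1)m-|J|-1\ge0$, and
\[
  \Delta_m(s+1,|J|)-\Delta_m(s,|J|)=2m-2(s-j)-1>0\qquad(j<s<m).
\]
The bound now follows from regularity.

For general $\bm y$, suppose that the set is nonempty and has dimension $t$. The closed cone
\[
  \{(\bm P,\tau):\rank\bm P\le p,\ \ell_J(\bm P)=\tau\bm y\}
\]
has dimension at least $t+1$. By \ref{F3}, its intersection with $\tau=0$ has dimension at least $t$. This intersection is the set already treated.

(iii) Choose $\bm A\in\C^{s\times p}$ and $\bm B\in\C^{p\times s}$ such that $\bm X\bm A$ and $\bm B\bm Y$ have rank $p$. Then $\bm X\bm A\bm H\bm B\bm Y$ has the same rank as $\bm H$ for every $\bm H\in\C^{p\times p}$. By (i) and \ref{F4}, the kernel of $\bm H\mapsto\ell_J(\bm X\bm A\bm H\bm B\bm Y)$ has dimension at most $(p-j)^2$. This map therefore has rank at least $p^2-(p-j)^2$, and it factors through the map in the statement.
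\end{proof}

The next lemma counts factorizations of a matrix through a space that may be larger than its rank.

\begin{lemma}\label{lem:factor}
Let $\bm P\in\C^{m\times m}$ have rank $p\ge1$, and let $s\ge p$. Put $e=s-p$ and $q=m-p$. Then
\[
  \cF(\bm P)=\{(\bm X,\bm Y)\in\C^{m\times s}\times\C^{s\times m}:\bm X\bm Y=\bm P\}
\]
has dimension $f=s^2-e^2+2eq-\delta$, where $\delta$ depends only on $e$ and $q$ and satisfies
\begin{equation}\label{eq:delta}
  \delta\ge\max\{0,\ eq-e^2/4\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta$ be the codimension of the set of pairs $(\bm A,\bm B)\in\C^{q\times e}\times\C^{e\times q}$ with $\bm A\bm B=\bm0$. The pairs in this set with $\rank\bm B=t$ have codimension
\[
  (e-t)(q-t)+qt=eq-t(e-t),
\]
which proves \eqref{eq:delta}.

After multiplying on both sides by invertible matrices, we may assume that $\bm P=\operatorname{diag}(\bm I_p,\bm0)$. Let $\bm X',\bm X''$ be the first $p$ and the last $q$ rows of $\bm X$. Let $\bm Y',\bm Y''$ be the first $p$ and the last $q$ columns of $\bm Y$. The equations become
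\[
  \bm X'\bm Y'=\bm I_p,\qquad \bm X''\bm Y'=\bm0,\qquad \bm X'\bm Y''=\bm0,\qquad \bm X''\bm Y''=\bm0 .
\]
The solutions of the first equation form a set of dimension $ps+pe=s^2-e^2$. Each gives a splitting $\C^s=\im\bm Y'\oplus\ker\bm X'$ with $\dim\ker\bm X'=e$. The second equation says that $\bm X''$ is a map $\ker\bm X'\to\C^q$ extended by zero. The third says that $\bm Y''$ is a map $\C^q\to\ker\bm X'$. The last equation then leaves a set of dimension $2eq-\delta$, and \ref{F1} completes the proof.
\end{proof}

The last lemma concerns a single site. A Hermitian counterpart appears in \cite[Lemma~VI.1]{KW17}.

\begin{lemma}\label{lem:diagonal}
Let $\bm R\in\C^{d\times d}$ be nonzero, and fix $k$ diagonal positions. The set of $\bm G\in\GL_d$ for which $\bm G^{-1}\bm R\bm G$ vanishes at these positions has dimension at most $d^2-\min(k,d-1)$.
\end{lemma}

\begin{proof}
We may assume that $1\le k\le d-1$. If $\bm R$ is scalar, the set is empty, so assume that it is not. The diagonal of $\bm A=\bm G^{-1}\bm R\bm G$ has sum $\Tr\bm R$. The admissible diagonals thus lie in an affine space of dimension $d-1-k$. By \ref{F1}, it suffices to show that the matrices $\bm G$ giving any one diagonal form a set of dimension at most $d^2-(d-1)$.

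Join distinct $a,b\in[d]$ by an edge if $A_{ab}\ne0$ or $A_{ba}\ne0$. There are finitely many partitions of $[d]$, so we may consider only those $\bm G$ for which this graph has given connected components $I_1,\ldots,I_c$. Then $\bm A$ is block diagonal, with blocks $\bm A_1,\ldots,\bm A_c$. All these $\bm G$ lie in one level set of the map that records the diagonal entries of $\bm A$ and its entries outside the blocks. We show that the differential of this map has rank at least $d-1$ at each of them.

The derivative of $\bm A$ in the direction $\bm G\bm\Xi$ is $\bm A\bm\Xi-\bm\Xi\bm A$. If $\bm\Xi=\bm E_{ba}$ with $a\ne b$ in the same component, the derivative is block diagonal and has diagonal $A_{ab}(\bm e_a-\bm e_b)$. Since each component is connected, these diagonals span a space of dimension $d-c$.

If $\bm\Xi$ is supported on $I_\mu\times I_\nu$ with $\mu\ne\nu$, the derivative is supported on the same block and equals $\bm A_\mu\bm\Xi-\bm\Xi\bm A_\nu$ there. It vanishes for all such $\bm\Xi$ only if $\bm A_\mu$ and $\bm A_\nu$ are scalar matrices with the same scalar. Call two distinct indices equivalent in that case. Since $\bm A$ is not scalar, for $c\ge2$ there are at least two equivalence classes, and hence at least $c-1$ inequivalent pairs. Each such pair contributes a further independent direction. The rank is therefore at least $(d-c)+(c-1)=d-1$.
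\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with the central estimate. The rank $s$ in it is allowed to exceed $m$.

\begin{proposition}\label{prop:key}
Let $(\ell_w)_{w\in\Omega}$ be regular on $\C^{m\times m}$, let $d\ge2$, and let $1\le s\le md$. For $S,T\subseteq\Omega$ with $|T|\le2sm$, put
\[
  \cZ(S,T)=\{\bm Q\in\C^{md\times md}:\rank\bm Q=s,\ \ \bm Q_w=\bm0\ (w\in S),\ \ \Tr\bm Q_w=0\ (w\in T)\}.
\]
Then
\[
  \dim\cZ(S,T)\le(d-1)(2sm-|S|)+\Delta_m(s,|T|).
\]
\end{proposition}

\begin{proof}
We may assume that $\cZ(S,T)$ is nonempty. Let $\cZ$ be an irreducible component, and put
\[
  i=\lfloor|S|/(2m)\rfloor,\qquad j=\lfloor|T|/(2m)\rfloor\le s .
\]

\emph{Step 1: the diagonal blocks.}
The set $\cZ(S,T)$ is invariant under conjugation by $\bm I_m\otimes\bm G$ for $\bm G\in\GL_d$. Since $\GL_d$ is connected, $\cZ$ is invariant too. Taking $\bm G$ to be a permutation matrix shows that the maximal rank of the block $\bm P_{aa}$ on $\cZ$ is the same number $p$ for all $a\in[d]$. Clearly $p\le\min(m,s)$.

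We claim that $p\ge1$. Otherwise, for $\bm Q\in\cZ$, the first diagonal block of every conjugate of $\bm Q$ would vanish. This means that $\sum_{a,b}y_ax_b\bm P_{ab}=\bm0$ whenever $\sum_ay_ax_a=1$. By scaling and continuity, the same would hold for all $\bm x,\bm y\in\C^d$, forcing $\bm Q=\bm0$.

Replace $\cZ$ by the dense open subset on which every $\bm P_{aa}$ has rank $p$. This does not change its dimension. Since $\ell_S(\bm P_{aa})=\bm0$, Lemma~\ref{lem:regular}(i) gives $p>i$. Let $e,q,\delta,f$ be as in Lemma~\ref{lem:factor}.

\emph{Step 2: counting factorizations.}
Put
\[
  \widehat\cZ=\{(\bm X,\bm Y)\in\C^{md\times s}\times\C^{s\times md}:\bm X\bm Y\in\cZ\}.
\]
Such a factorization of a matrix of rank $s$ is unique up to a free action of $\GL_s$. Hence $\dim\widehat\cZ=\dim\cZ+s^2$. Split $\bm X$ and $\bm Y$ into blocks $\bm X_a\in\C^{m\times s}$ and $\bm Y_b\in\C^{s\times m}$, so that $\bm P_{ab}=\bm X_a\bm Y_b$. We bound $\dim\widehat\cZ$ by choosing the data in four stages and applying \ref{F1} at each stage.

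\begin{enumerate}[label=(\arabic*)]
\item Each of $\bm P_{22},\ldots,\bm P_{dd}$ has rank $p$ and is annihilated by $\ell_S$. By regularity, each contributes at most $2pm-|S|-(p-i)^2$ dimensions.

\item The trace conditions now prescribe $\ell_T(\bm P_{11})=-\sum_{a\ge2}\ell_T(\bm P_{aa})$. By Lemma~\ref{lem:regular}(ii), the block $\bm P_{11}$ contributes at most $\gamma$ dimensions, where
\[
  \gamma=\Delta_m(p,|T|)\ \text{ if }p>j,\qquad \gamma=0\ \text{ if }p\le j .
\]

\item The pair $(\bm X_1,\bm Y_1)\in\cF(\bm P_{11})$ contributes at most $f$ dimensions.

\item For $a\ge2$ we use the condition $\ell_S(\bm P_{a1})=\bm0$. The pair $(\bm X_a,\bm Y_a)$ lies in
\[
  \cF'=\{(\bm A,\bm B)\in\cF(\bm P_{aa}):\ell_S(\bm A\bm Y_1)=\bm0\}.
\]
To bound its dimension, consider
\[
  \mathcal W=\{(\bm G,\bm A,\bm B)\in\GL_s\times\cF(\bm P_{aa}):\ell_S(\bm A\bm G\bm Y_1)=\bm0\}.
\]
The map $(\bm G,\bm A,\bm B)\mapsto(\bm G,\bm A\bm G,\bm G^{-1}\bm B)$ is an isomorphism from $\mathcal W$ onto $\GL_s\times\cF'$. Both $\bm A$ and $\bm Y_1$ have rank at least $p$. By Lemma~\ref{lem:regular}(iii), the fibers of $\mathcal W\to\cF(\bm P_{aa})$ have dimension at most $s^2-p^2+(p-i)^2$. Hence
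\[
  \dim\cF'\le f-p^2+(p-i)^2 .
\]
\end{enumerate}

When the contributions are added, the terms $(p-i)^2$ from stages (1) and (4) cancel:
\[
  \dim\cZ+s^2\le(d-1)(2pm-|S|-p^2+f)+\gamma+f .
\]
From $s=p+e$ and $m=p+q$ we get $2pm-p^2+f=2sm-\delta$. Therefore
\[
  \dim\cZ\le(d-1)(2sm-|S|)+\gamma+2eq-e^2-d\delta .
\]
Since $d\ge2$ and $\delta\ge0$, it remains to prove that
\begin{equation}\label{eq:remaining}
  \gamma+2eq-e^2-2\delta\le\Delta_m(s,|T|).
\end{equation}

\emph{Step 3: proof of \eqref{eq:remaining}.}
If $p>j$, then
\[
  \Delta_m(s,|T|)-\gamma=2em-e^2-2e(p-j)=2eq-e^2+2ej,
\]
and \eqref{eq:remaining} follows.

Now let $p\le j$, so that $\gamma=0$. Put $k=s-j$, which satisfies $0\le k\le e$. If $k=0$, then $|T|=2sm$ and $\Delta_m(s,|T|)=0$. If $k\ge1$, the bound $|T|\le2(j+1)m-1$ gives
\[
  \Delta_m(s,|T|)\ge2(k-1)m+1-k^2=(k-1)(2m-1-k).
\]
For $k\le2m-1$, the right side of \eqref{eq:remaining} is therefore nonnegative, while the left side is at most $-e^2/2$ by \eqref{eq:delta}. For $k\ge2m$, we use $\delta\ge0$, $q\le m-1$, and $e\ge k$ to obtain
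\[
  2eq-e^2-2\delta\le e(2m-2-e)\le k(2m-2-k)\le(k-1)(2m-1-k).
\]
This proves \eqref{eq:remaining} in all cases.
\end{proof}

We can now show that regularity survives the addition of a site.

\begin{proposition}\label{prop:step}
Let $(\ell_w)_{w\in\Omega}$ be regular on $\C^{m\times m}$, and let $d\ge2$. For all $(\bm G_w)_{w\in\Omega}$ in a nonempty open subset of $\cG=(\GL_d)^\Omega$, the functionals
\begin{equation}\label{eq:extend}
  \ell_{(w,a)}(\bm Q)=\bigl(\bm G_w^{-1}\bm Q_w\bm G_w\bigr)_{aa},\qquad(w,a)\in\Omega\times[d],
\end{equation}
form a regular family on $\C^{md\times md}$.
\end{proposition}

\begin{proof}
There are finitely many pairs $(J,s)$ with $J\subseteq\Omega\times[d]$ and $1\le s\le md$, and $\cG$ is irreducible. It therefore suffices to find a nonempty open set for each pair. We may assume that $|J|\le2smd$. Indeed, for $|J|=2smd$ the required bound says that $\ell_J$ annihilates no matrix of rank $s$, and this statement passes to larger sets.

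Let $k_w$ be the number of $a$ with $(w,a)\in J$, and put $T=\{w:k_w=d\}$. Then
\begin{equation}\label{eq:count}
  d|T|\le|J|,\qquad \sum_{w\in\Omega}\min(k_w,d-1)=|J|-|T| .
\end{equation}
In particular, $|T|\le2sm$. Consider
\[
  \cI=\{(\bm Q,(\bm G_w)_w)\in\C^{md\times md}\times\cG:\rank\bm Q=s,\ \ell_J(\bm Q)=\bm0\}.
\]
For $S\subseteq\Omega$, let $\cI_S$ be the part of $\cI$ on which $\{w:\bm Q_w=\bm0\}=S$.

At a point of $\cI$, the whole diagonal of $\bm G_w^{-1}\bm Q_w\bm G_w$ vanishes for $w\in T$, so $\Tr\bm Q_w=0$. Hence the first projection maps $\cI_S$ into $\cZ(S,T)$. Its fiber over $\bm Q$ is a product over $w$ of subsets of $\GL_d$. By Lemma~\ref{lem:diagonal} and \eqref{eq:count}, this fiber has codimension at least
\[
  \sum_{w\notin S}\min(k_w,d-1)\ge|J|-|T|-(d-1)|S|
\]
in $\cG$. With $j=\lfloor|T|/(2m)\rfloor$, Proposition~\ref{prop:key} gives
\begin{align*}
  \dim\cI_S-\dim\cG
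  &\le(d-1)(2sm-|S|)+2sm-|T|-(s-j)^2\\
  &\qquad-\bigl(|J|-|T|-(d-1)|S|\bigr)\\
  &=2smd-|J|-(s-j)^2 .
\end{align*}
By \eqref{eq:count}, we have $j\le\lfloor|J|/(2md)\rfloor\le s$. The last expression is thus at most $\Delta_{md}(s,|J|)$. Taking the union over $S$ yields $\dim\cI\le\dim\cG+\Delta_{md}(s,|J|)$, and \ref{F2} provides the required open set.
\end{proof}

We now prove Theorem~\ref{thm:main}(b). For $0\le k\le n$, define the set of histories and the parameter space
\[
  \Omega_k=[K]\times[d_1]\times\cdots\times[d_k],\qquad
  \cG_k=\prod_{l=1}^{k}(\GL_{d_l})^{\Omega_{l-1}},
\]
where $\cG_0$ is a point. On $\C^{1\times1}$, put $\ell_w(P)=P$ for all $w\in\Omega_0$. This family is regular. For $J=\emptyset$, the nonzero scalars form a set of dimension $1=\Delta_1(1,0)$. For $J\ne\emptyset$, no nonzero scalar is annihilated.

By repeated use of \eqref{eq:extend}, each point of $\cG_k$ defines a family $(\ell_w)_{w\in\Omega_k}$ on the matrices of size $d_1\cdots d_k$. The coefficients of these functionals are polynomials in the entries of the $\bm G_w$ and their inverses. Let $\cR_k\subseteq\cG_k$ be the set on which this family is regular. It is constructible by \ref{F2}.

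We claim that $\cR_k$ is dense. This holds for $k=0$. For $k\ge1$, Proposition~\ref{prop:step} shows that the closure of $\cR_k$ contains $\cR_{k-1}\times(\GL_{d_k})^{\Omega_{k-1}}$, so the claim follows by induction. In particular, $\cR_n$ contains a nonempty open subset of $\cG_n$. By the last paragraph of Section~\ref{sec:prelim}, it contains almost every tuple of unitary matrices.

Take a point of $\cR_n$. Since $\Delta_M(s,2sM-1)=0$, regularity implies:
\begin{equation}\label{eq:conclusion}
  \text{a matrix of rank $s\ge1$ is annihilated by at most $2sM-2$ of the $\ell_w$, $w\in\Omega_n$.}
\end{equation}
If all the $\bm G_w$ are unitary, then \eqref{eq:product} and induction give $\ell_w(\bm Q)=\bm u_w^*\bm Q\bm u_w$. Here the $\bm u_w$, $w\in\Omega_n$, are the vectors of the $K$ sequential bases defined by $\bm U_w=\bm G_w$. This proves part (b), and with it part (a). \qed

\subsection{Proof of Corollary~\ref{cor:explicit}}
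Rescaling the columns of $\bm G_w$ does not change the functionals \eqref{eq:extend}. For qubits, consider the matrices
\[
  \bm G_w=\begin{pmatrix}1&1\\x_w&y_w\end{pmatrix},\qquad x_w\ne y_w .
\]
Their column rescalings fill a dense open subset of $\GL_2$. Hence \eqref{eq:conclusion} holds on a nonempty open set of tuples $(x_w,y_w)_w$. In particular, it holds for some tuple that is algebraically independent over $\mathbb Q$.

The coefficients of the functionals are rational functions of the $x_w,y_w$ over $\mathbb Q$. Field automorphisms of $\C$ preserve rank and vanishing, so they preserve \eqref{eq:conclusion}. Any two algebraically independent tuples of the same finite length are related by such an automorphism. Thus \eqref{eq:conclusion} holds for every algebraically independent tuple.

For the matrices $\bm U_w$ in the statement,
\[
  x_w=e^{\mathrm i\varphi_w}\tan\theta_w,\qquad y_w=-e^{\mathrm i\varphi_w}\cot\theta_w .
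\]
For a suitable integer $L$, the numbers $\theta_w,\varphi_w$ are distinct powers of $2^{1/L}$ with exponents less than $L$. They are linearly independent over $\mathbb Q$, because $t^L-2$ is irreducible. The Lindemann--Weierstrass theorem states that the exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent \cite[Chapter~1]{Baker}. Hence the numbers $e^{\mathrm i\theta_w},e^{\mathrm i\varphi_w}$ are algebraically independent. They are algebraic over the field generated by the $x_w,y_w$, since
\[
  x_wy_w=-e^{2\mathrm i\varphi_w},\qquad x_w/y_w=-\tan^2\theta_w .
\]
Comparing transcendence degrees shows that the $x_w,y_w$ are algebraically independent as well. \qed

\section{Discussion}\label{sec:discussion}
Entanglement does not reduce the number of orthonormal bases needed to distinguish all pure states. The same holds for states of rank at most $r$ once $M\ge8r^2$. The sites may be measured in any prescribed order, and the same order serves for all the bases.

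Feed-forward, in contrast, is indispensable, and no bounded number of communication rounds gives a constant number of bases. Divide $n$ qubits into consecutive rounds of sizes $n_1,\ldots,n_R$. Suppose that, in each of $K$ sequential bases, the measurement of a qubit depends only on outcomes from earlier rounds. If these bases distinguish all pure states, then
\begin{equation}\label{eq:rounds}
  n_t<K\,2^{\,n_1+\cdots+n_{t-1}}\qquad(1\le t\le R).
\end{equation}
Indeed, the right side is the number of histories at the start of round $t$. If \eqref{eq:rounds} fails, assign to each of these histories its own qubit $k$ of that round, and let $\{\bm x_k,\bm y_k\}$ be the basis in which this qubit is measured after that history. On every other qubit, let $\bm x_k=\bm y_k$ be any unit vector. The vectors $\bm x=\bigotimes_k\bm x_k$ and $\bm y=\bigotimes_k\bm y_k$ are orthonormal, and every measurement vector is orthogonal to one of them. The states given by $(\bm x\pm\bm y)/\sqrt2$ then have the same probabilities, a contradiction. For fixed $K$ and $R$, the inequalities \eqref{eq:rounds} bound $n$.

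Our theorem is a uniqueness statement for exact probabilities. The proof gives neither a quantitative stability bound nor an efficient reconstruction algorithm. It would be useful to know whether a bounded number of sequential bases can have a condition number polynomial in $M$. It is also natural to ask whether they can distinguish each pure state from all mixed states, which would permit recovery by semidefinite programming. Finally, for $r\ge2$ and $M<8r^2$ we obtain only the upper bound $4r$, and we leave the exact minimum in this range open.

\end{document}
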